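# How Many Times Can a Batch-Normalized Linear Model Spike?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In batch-normalized linear regression, growth of the scale parameter can trigger a delayed rising edge of the directional error, which growth of the weight norm then ends. Existing theory follows one such episode. We ask how many occur over the whole run. Let $\eta_\alpha$ be the learning rate of the scale. For whitened data, the largest possible number of rising edges is $(1+o(1))\eta_\alpha^{-1/2}$, and in any run that attains this count the edges follow an arcsine law. Far fewer can appear in the loss curve: the largest number that raise the loss is $\Theta(\eta_\alpha^{-1/3})$. The $k$-th highest spike has height $O(k^{-2})$, uniformly in both learning rates, and this exponent is optimal. We also show that the count is governed by the initial distance to the stability threshold. The inverse-square law extends to every data covariance, with a constant that depends only on the condition number.

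**Keywords:** Loss Spikes, Batch Normalization, Edge of Stability, Linear Model

## 1 Introduction

A training run that recovers from a loss spike may spike again. To judge a proposed spike mechanism, one therefore needs to know how often it can act and how large its repetitions can be.

Gao et al. (2026) isolate a mechanism in whitened batch-normalized linear regression. The scale parameter grows and raises the effective learning rate. The weight direction then becomes unstable and enters a *Rising Edge*. The resulting gradients enlarge the weight norm, which restores stability. Their theorems bound the waiting time to the first rising edge and its duration.

When that edge ends, the scale may still be growing, so the mechanism can restart. Convergence results for this model (Cai et al., 2019) do not say how often it does. Nor is it clear how many rising edges are loss spikes, since the growth of the scale lowers the loss while the directional error raises it.

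We answer both questions by treating the weight norm as a budget. The norm never decreases, and above an explicit level no rising edge is possible. Counting spikes then amounts to finding how much norm each one must consume.

Our contributions are the following.

- **Rising edges.** Over all weight learning rates and admissible initializations, the maximal number of rising edges is $(1+o(1))\eta_\alpha^{-1/2}$. Runs that attain the maximum obey an arcsine law.
- **Loss spikes.** The maximal number of spikes of height greater than $\xi$ has order $\min\{\eta_\alpha^{-1/3},\xi^{-1/2}\}$. The square roots of all spike heights have a bounded sum.
- **Initialization.** A run that starts at distance $\delta$ from the stability threshold has $O(1/\delta)$ rising edges. This order is attained whenever $\sqrt{\eta_\alpha}\ll\delta\ll1$.
- **General covariance.** The bound on the sum of square roots survives without whitening, in every dimension.

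**Scope and limitations.** We treat full-batch gradient descent with the square loss and no weight decay. The two counts in terms of $\eta_\alpha$ are proved for whitened data, and only the first has a sharp constant. The runs that attain them start near the stability threshold. We make no claim about nonlinear networks.

## 2 Related Work

**Theoretical Studies on Normalization.** Arora et al. (2019) use the monotone weight norm to explain learning-rate auto-tuning. Cai et al. (2019) prove convergence to a stationary point in our model for every weight learning rate when $\eta_\alpha\le1$. We use their residual inequality in Appendix D. The closest work is Gao et al. (2026), from which we take the notion of a rising edge, the whitened recursion and the loss decomposition. Their analysis ends with the first edge.

With weight decay, Lobacheva et al. (2021) observe periodic destabilization and estimate the time until a jump. Li et al. (2026) relate spikes to a critical weight norm. Weight decay can shrink the norm again, so the budget used here is absent in those settings.

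**Edge of Stability.** Near the threshold identified by Cohen et al. (2021), the oscillation amplitude and the sharpness approximately follow a planar conservative system. This was found by Lyu et al. (2022) and Damian et al. (2023), and our energy functions are adapted from their conserved quantities. Hofmann (2026) computes the endpoint of a single burst in a two-factor model.

Berthier (2026) formally derives the slow drift of the energy. He also finds that self-stabilization takes about $\varepsilon^{-1/2}$ steps when the sharpening rate is $\varepsilon$, which suggests the exponent in Theorem 1. A bound for all runs must also cover large spikes, arbitrarily small oscillations and the infinite horizon. To our knowledge, the sharp count, the exponent $1/3$ and the inverse-square law are new.

## 3 Problem Setup

**Dataset.** Let $(\mathbf x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ for $i\le n$, with $d\ge2$. Assume that $\mathbf\Sigma=\frac1n\sum_i\mathbf x_i\mathbf x_i^T\succ0$ and $\boldsymbol\mu=\frac1n\sum_iy_i\mathbf x_i\ne0$. Put $\hat{\mathbf w}=\mathbf\Sigma^{-1}\boldsymbol\mu$ and $\|\mathbf w\|_{\mathbf\Sigma}^2=\mathbf w^T\mathbf\Sigma\mathbf w$.

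**Linear Model and Risk.** The risk is
$$\mathcal R(\mathbf w,\alpha)=\frac1{2n}\sum_{i=1}^n\Big(y_i-\alpha\frac{\langle\mathbf x_i,\mathbf w\rangle}{\|\mathbf w\|_{\mathbf\Sigma}}\Big)^2 .$$

**Gradient Descent.** We use step size $\eta>0$ for $\mathbf w$ and $\varepsilon:=\eta_\alpha\in(0,1]$ for $\alpha$. Let $\mathbf n_t$ and $\hat{\mathbf n}$ be the unit vectors along $\mathbf\Sigma^{1/2}\mathbf w_t$ and $\mathbf\Sigma^{1/2}\hat{\mathbf w}$. Define
$$c_t=\langle\mathbf n_t,\hat{\mathbf n}\rangle,\qquad \mathbf e_t=\hat{\mathbf n}-c_t\mathbf n_t,\qquad u_t=\|\mathbf e_t\|^2=1-c_t^2,$$
$$a_t=\frac{\alpha_t}{\|\hat{\mathbf w}\|_{\mathbf\Sigma}},\qquad m_t=\frac{2\|\mathbf w_t\|^2}{\eta\|\hat{\mathbf w}\|_{\mathbf\Sigma}^2},\qquad h_t=\frac{\eta\alpha_t\|\hat{\mathbf w}\|_{\mathbf\Sigma}}{\|\mathbf w_t\|_{\mathbf\Sigma}^2}.$$
Thus $u_t$ is the directional error, $a_t$ the scale, $m_t$ the squared norm and $h_t$ the effective step size. The updates are
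$$\mathbf w_{t+1}=\mathbf w_t+h_t\|\mathbf w_t\|_{\mathbf\Sigma}\,\mathbf\Sigma^{1/2}\mathbf e_t,\qquad a_{t+1}=(1-\varepsilon)a_t+\varepsilon c_t.\tag{1}$$
The increment of $\mathbf w_t$ is orthogonal to $\mathbf w_t$, so $m_t$ is nondecreasing. We normalize the excess risk so that the zero predictor has loss one:
$$L_t=\frac{2(\mathcal R(\mathbf w_t,\alpha_t)-\inf\mathcal R)}{\|\hat{\mathbf w}\|_{\mathbf\Sigma}^2}=1-2a_tc_t+a_t^2 .$$

We write $\Delta f_t=f_{t+1}-f_t$. Constants in $C$, $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute unless a dependence is stated.

## 4 Main Results

### 4.1 Whitened Square-Loss Linear Regression

Let $\mathbf\Sigma=\mathbf I$. A run is *admissible* if $0<a_0\le1$ and $c_0>0$. There is no condition on $\eta$ or $\|\mathbf w_0\|$. This class contains the starting states in the delayed-onset theorem of Gao et al. (2026), whose directional ratio $\rho_t^\perp/\rho_t$ equals $\sqrt{u_t/(1-u_t)}$.

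Step $t$ is *rising* if $u_{t+1}>u_t$. A *rising edge* is a maximal sequence $r,\dots,t-1$ of consecutive rising steps, and $t$ is its *peak*. Let $N$ be the number of rising edges over all $t\ge0$, and let $t_1<t_2<\cdots$ be their peaks. Maxima below range over admissible runs, with the dataset and $\varepsilon$ fixed.

**Theorem 1 (Number of Rising Edges).** *Let $\mathbf\Sigma=\mathbf I$.*

1. *Every admissible run has $N\lesssim\varepsilon^{-1/2}$.*
2. *As $\varepsilon\to0$,*
$$\max N=(1+o(1))\,\varepsilon^{-1/2}.$$
3. *Along any sequence of admissible runs with $\varepsilon\to0$ and $\sqrt\varepsilon N\to1$,*
$$\frac{\#\{j:a_{t_j}\le x\}}{N}\longrightarrow\frac2\pi\arcsin\sqrt x\qquad(0\le x\le1).$$

To pass from the direction to the loss, change first $a_t$ and then $c_t$ in $L_t$. This gives
$$\Delta L_t=2a_{t+1}(c_t-c_{t+1})-\varepsilon(2-\varepsilon)(c_t-a_t)^2.\tag{2}$$
Admissible runs keep $a_t,c_t>0$, so the loss can increase only during a rising edge. Define the *height* of edge $j$ by
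$$H_j=\sum_{\text{steps }s\text{ of edge }j}(\Delta L_s)_+ .$$
The edge is a *loss spike* if $H_j>0$. Let $S(\xi)=\#\{j:H_j>\xi\}$.

**Theorem 2 (Number and Heights of Loss Spikes).** *Let $\mathbf\Sigma=\mathbf I$. Every admissible run satisfies*
$$S(0)\lesssim\varepsilon^{-1/3},\qquad\sum_j\sqrt{H_j}\lesssim1 .$$
*Both bounds are optimal. For all sufficiently small $\varepsilon>0$ and $\xi\ge0$,*
$$\max S(\xi)\asymp\min\{\varepsilon^{-1/3},\xi^{-1/2}\}.$$

The next result identifies the runs that spike often. For $u_0>0$, define the distance $\delta$ to the stability threshold by
$$\delta^2=\min\big\{1,\ (h_0-2)^2+u_0+\varepsilon\log^+(\varepsilon/u_0)\big\}.$$
The last term matters only for very precise initial alignment.

**Theorem 3 (Dependence on the Initialization).** *For each $\beta\in(0,1/2)$ there is $K\ge1$ with the following properties. Consider an admissible whitened run with $a_0\in[\beta,1-\beta]$ and $u_0>0$.*

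1. *It has $N\le K/\delta$.*
2. *If $K\varepsilon^{1/2}\le\delta\le1/K$, then $N\ge1/(K\delta)$.*
3. *If $K\varepsilon^{1/3}\le\delta\le1/K$, then $S(\delta^2/K)\ge1/(K\delta)$.*

We note three consequences.

- The $k$-th highest spike has height $O(k^{-2})$, whatever the two learning rates are.
- In a run with nearly the maximal number of rising edges, only a fraction $O(\varepsilon^{1/6})$ of them raise the loss.
- For fixed $\eta$ and a fixed admissible initialization with $a_0<1$, the count stays bounded as $\varepsilon\to0$, although training becomes arbitrarily long.

### 4.2 A Supporting Analysis Without Whitening

For general $\mathbf\Sigma$, we group steps into episodes in which $\|\mathbf e_t\|$ at least doubles and then halves. An integer interval $[r,r']$ is an *excursion* if $a_rc_r>0$ and, with $U=\max_{r\le s\le r'}u_s>0$,
$$\max(u_r,u_{r'})\le U/4,\qquad u_s>U/4\quad\text{for }r<s<r'.$$
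Its height is $H=\max_{r\le s<r'}(L_s-L_r)$.

**Theorem 4 (Inverse-Square Law for Every Covariance).** *Let $\mathbf\Sigma$ have condition number $\kappa$. Let $\eta>0$, $\varepsilon\in(0,1]$, $\mathbf w_0\ne0$ and $|a_0|\le1$. Any family of excursions with disjoint interiors satisfies*
$$\sum\sqrt H\le C(\kappa).$$

The exponent $1/2$ cannot be lowered, even for $\kappa=1$. See the end of Appendix C.

## 5 Proof Overview

### 5.1 The Weight Norm as a Budget

In the whitened case, put $U_j=u_{t_j}$ and $M_j=m_{t_j-1}$.

**Lemma 5 (Cost of a Rising Edge).** *In an admissible whitened run, $0<M_j<1$, and the following hold.*

1. *If edge $j+1$ exists, then $M_{j+1}\ge(1+\sqrt{U_j}/C)M_j$ and $H_j\lesssim M_{j+1}U_j$.*
2. *If $j\ge2$, then $M_j\ge\varepsilon/\sqrt2$ and $U_j\gtrsim\varepsilon(1-M_j)/M_j$.*
3. *If $j\ge2$ and $H_j>0$, then $U_j^{3/2}\gtrsim\varepsilon(1-M_j)^2/M_j$.*

The main point is that a small peak $U$ is followed by at least order $U^{-1/2}$ non-rising steps. Each of them multiplies $m_t$ by at least $1+U$.

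### 5.2 Whitened Square-Loss Linear Regression

**Step 1: sum the costs.** Since all $M_j$ lie in $(0,1)$, Lemma 5 yields the upper bounds in Theorems 1(1) and 2. See Appendix A.

**Step 2: find the cheapest cycle.** The constant in Theorem 1 comes from the following refinement, proved in Appendix B.

**Lemma 6 (Minimal Cost of a Cycle).** *Fix $\beta,\zeta\in(0,1/2)$. For all sufficiently small $\varepsilon$, consecutive edges with $M_j\in[\beta,1-\beta]$ satisfy*
$$\log\frac{M_{j+1}}{M_j}\ge(\pi-\zeta)\sqrt{\frac{\varepsilon(1-M_j)}{M_j}} .$$

Small oscillations attain this cost asymptotically. The constant $1$ and the arcsine law then come from the probability density $1/(\pi\sqrt{x(1-x)})$.

**Step 3: control the amplitude.** An approximately conserved energy transfers the initial distance $\delta$ to later peaks. Running this estimate backward proves Theorem 3(1). Running it forward gives the remaining lower bounds. See Appendix C.

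### 5.3 Supporting Analysis Without Whitening

Suppose that an excursion consumes little norm. The effective step size is then almost nondecreasing. Up to small errors, each eigenmode either does not grow before the peak or does not shrink after it. The excursion must therefore be built from the errors, which takes at least order $U^{-1/2}$ steps. See Appendix D.

## 6 Qualitative Mechanism Illustration

This section is heuristic and is not used in the proofs. With the scale frozen, $p=\log(h/2)$ and $u$ approximately satisfy $\dot p=-4u$ and $\dot u=4pu$. A spike then has the shape
$$u(t)=U\operatorname{sech}^2\big(2\sqrt{2U}\,t\big)$$
and increases $\log m$ by $2\sqrt{2U}$. The budget thus allows about $U^{-1/2}$ such spikes.

To end a rising edge, norm growth must outpace scale growth, which requires $U\gtrsim\varepsilon$. To raise the loss, the slope $U^{3/2}$ must exceed the background descent rate, which requires $U\gtrsim\varepsilon^{2/3}$. These thresholds give the exponents $1/2$ and $1/3$.

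## 7 Conclusion

The delayed-instability mechanism of batch normalization can repeat, but each repetition uses part of a finite norm budget. For whitened data this determines the maximal numbers of rising edges and loss spikes. For every covariance it bounds the ranked spike heights by an inverse-square law. The sharp constant in the $\varepsilon^{-1/3}$ count and the optimal dependence on $\kappa$ remain open.

## Appendix A: Proof of Lemma 5 and the Upper Bounds

Appendices A–C concern admissible whitened runs. Equation (1) gives
$$c_{t+1}=\frac{c_t+h_tu_t}{\sqrt{1+h_t^2u_t}},\quad u_{t+1}=\frac{(h_tc_t-1)^2}{1+h_t^2u_t}\,u_t,\quad m_{t+1}=(1+h_t^2u_t)m_t,\quad h_t=\frac{2a_t}{m_t}.\tag{3}$$
Hence $a_t,c_t\in(0,1]$ for all $t$. Once $u_t=0$, it stays zero and no further edge occurs.

**Lemma 7 (Elementary Bounds).**

- (a) *Step $t$ is rising if and only if $u_t>0$ and $h_t(1-2u_t)>2c_t$. In that case $c_t^2>1/2$, $h_tc_t>2$, $m_t<a_t$ and $u_{t+1}\le h_t^2u_t$. If also $u_{t+1}\le1/16$, then $h_t^2u_t\le16u_{t+1}$.*
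- (b) *If $u_t>0$ and step $t$ is not rising, then $m_{t+1}\ge a_t$.*
- (c) *For $r<t$, we have $a_t\ge\min(a_r,c_r,\dots,c_{t-1})\ge a_r\min_{r\le s<t}c_s$.*
- (d) *Every rising edge is finite.*

*Proof.* (a) Expand $(hc-1)^2>1+h^2u$ to get the criterion. It implies $u<1/2$ and $hc>2(1-u)/(1-2u)\ge2$. Thus $h^2/8\le(hc-1)^2\le h^2$, and (3) gives the remaining claims.

(b) We have $m_{t+1}/a_t=2/h+2hu$. Since $h(1-2u)\le2$, this is at least $1-2u+2hu$, which suffices if $h\ge1$. If $h<1$, then $2/h>1$.

(c) The number $a_t$ is a convex combination of $a_r,c_r,\dots,c_{t-1}$.

(d) Along an edge starting at $r$, each step multiplies $m_t$ by at least $1+4u_r$, while $m_t<1$. ∎

**Local coordinates.** Put $p_t=\log(h_t/2)$, $v_t=\Delta\log u_t$, $g_t=\Delta p_t$ and $\gamma_t=\varepsilon(1-a_t)/a_t$. Near $(p,u)=(0,0)$ we have $v_t=F(p_t,u_t)$, and everywhere $g_t=G(p_t,u_t,a_t)$, where
$$F=2\log\big(2e^p\sqrt{1-u}-1\big)-\log(1+4e^{2p}u),$$
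$$G=\log\Big(1-\varepsilon+\frac{\varepsilon\sqrt{1-u}}a\Big)-\log(1+4e^{2p}u).$$
Note that $F(0,0)=0$ and $F_p(0,0)=4$. Fix a box $\mathcal B=\{|p|\le\nu,\ 0\le u\le\nu\}$, with $\nu\le0.1$, on which $3\le F_p\le5$. Uniformly in $a,\varepsilon\in(0,1]$, on $\mathcal B$,
$$G\ge-Cu,\qquad|G_p|\le Cu,\qquad|G_u|\le C,\qquad G_a\le0.\tag{4}$$

We call $(p_s,u_s)$ state $s$. Suppose that states $s$ and $s+1$ lie in $\mathcal B$ and $0<u_s,u_{s+1}\le U$. Then $|\Delta u_s|\le U|v_s|$, and the mean value theorem gives
$$v_{s+1}=(1+O(U))v_s+\phi_sg_s,\qquad\phi_s\in[3,5],\quad\phi_s=4+O(|p_s|+|p_{s+1}|+U).\tag{5}$$

**Lemma 8 (Structure of a Small Peak).** *There are absolute constants $u_*,\theta>0$ such that the following hold at every peak $t$ with $U=u_t\le u_*$. Write $M=m_{t-1}$.*

- (i) *We have $|p_{t-1}|+|p_t|\lesssim U$, $u_{t-1}\asymp U$, $g_{t-1}<0$ and $0<v_{t-1}\le6|g_{t-1}|$. Moreover, $a_t=(1+O(U))M$ and $\gamma_{t-1}\le\varepsilon(1-M)/M\lesssim U$.*
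- (ii) *Every step $s$ with $t\le s\le t+\lfloor\theta U^{-1/2}\rfloor$ is non-rising and has $h_s^2u_s\ge U$.*
- (iii) *Every step $s$ of the edge ending at $t$ has $\Delta u_s\lesssim U^{3/2}$.*

*Proof.* By Lemma 7(a,c), each step $s$ of the edge satisfies
$$g_s\ge\log c_s-h_s^2u_s\ge-17u_{s+1}.\tag{6}$$

(i) The criterion in Lemma 7(a) gives $p_{t-1}>0$ and $h_t\le2/(1-2U)$. With (6), both $p_{t-1}$ and $p_t$ are $O(U)$. Hence $v_{t-1}=O(U)$ and $a_t=m_te^{p_t}=(1+O(U))M$.

Since $v_{t-1}>0\ge v_t$, equation (5) gives $g_{t-1}<0$ and $v_{t-1}\le6|g_{t-1}|$. The inequality $g_{t-1}<0$ implies $\varepsilon c_{t-1}/a_{t-1}\le\varepsilon+16U$. As $M=a_{t-1}e^{-p_{t-1}}<a_{t-1}$, we get $\varepsilon/a_{t-1}\le\varepsilon/M\le\varepsilon+CU$.

(ii) Let $k=\lfloor\theta U^{-1/2}\rfloor$. Constants in this part do not depend on $\theta$. We prove by induction that $g_s<0$ for $t-1\le s\le t+k$.

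Suppose this is known for $t-1\le s\le\tau$, where $\tau\le t+k$. Applying (4) and (5) successively shows, for $t\le s\le\tau+1$, that state $s$ lies in $\mathcal B$ and
$$v_s\le0,\qquad|p_s|+|v_s|\le CU(s-t+2).$$
For small $\theta$ and $u_*$, these times therefore have $U/2\le u_s\le U$ and $h_s^2\ge3$. This yields (ii) once the induction is complete. It remains to show that $g_{\tau+1}<0$.

*Case $a_t>c_t$.* Lemma 7(c) gives $a_{\tau+1}\ge c_t$. Hence
$$g_{\tau+1}\le-\tfrac12\log(1-U)-\log(1+3U/2)<0.$$

*Case $a_t\le c_t$.* Here $a_{t-1}\le c_{t-1}$, since otherwise $a_t\ge c_{t-1}>c_t$. As $c_s$ is nondecreasing on $[t,\tau+1]$, the inequality $a_s\le c_s$ persists there. So $a_s$ is nondecreasing on $[t-1,\tau+1]$. By (4) and (5), for $t-1\le s\le\tau$,
$$-g_{s+1}\ge|g_s|-CU(|g_s|+|v_s|),\qquad|v_{s+1}|\le(1+CU)|v_s|+5|g_s|.$$
Put $R_s=|v_s/g_s|$. Whenever $R_s\le U^{-1/2}$, these bounds give $g_{s+1}<0$ and $R_{s+1}\le R_s+C$. Since $R_{t-1}\le6$, we have $R_s\le6+C(k+2)\le U^{-1/2}$ throughout, for small $\theta$ and $u_*$.

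(iii) Given a step $s$ of the edge, let $s'\le t$ be the first time $s'\ge s$ with $p_{s'}\le\sqrt U$. It exists by (i). For $s\le\tau<s'$,
$$\frac{u_{\tau+1}}{u_\tau}\ge\frac{(2e^{\sqrt U}\sqrt{1-U}-1)^2}{1+16U}\ge1+\sqrt U.$$
Thus $\sum_{s\le\tau<s'}u_{\tau+1}\le2\sqrt U$, and (6) gives $p_s\le35\sqrt U$. It follows that $\Delta u_s\le u_s((h_s-1)^2-1)\lesssim U^{3/2}$. ∎

**Proof of Lemma 5.** Lemma 7(a) gives $M_j<1$. Suppose that edge $j+1$ exists, so $t_{j+1}-1\ge t_j+1$.

If $U_j\le u_*$, Lemma 8(ii) gives $M_{j+1}\ge(1+\theta\sqrt{U_j})M_j$. If $U_j>u_*$, Lemma 7(a) gives $M_{j+1}\ge m_{t_j}\ge(1+\sqrt{u_*U_j})M_j$.

By Lemma 7(b), $M_{j+1}\ge a_{t_j}$. By Lemma 7(a,c), $a_s\le\sqrt2\,a_{t_j}$ along edge $j$. Summing (2) gives $H_j\le2\sqrt2M_{j+1}U_j$, which proves item 1. Also $M_{j+1}\ge a_{t_j}\ge\varepsilon c_{t_j-1}\ge\varepsilon/\sqrt2$.

Now let $j\ge2$ and omit the index. Since $\varepsilon/M\le\sqrt2$, items 2 and 3 are immediate when $U>u_*$. For $U\le u_*$, item 2 is Lemma 8(i).

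For item 3, Lemmas 7(c) and 8(i) give $a_s\le(1+CU)M$ along the edge. At a step $s$ that raises the loss, (2) and Lemma 8(iii) give
$$\varepsilon(c_s-a_s)^2\lesssim MU^{3/2},\qquad\text{while}\qquad c_s-a_s\ge1-M-C_1U.$$
If $1-M\ge2C_1U$, the claim follows. Otherwise $\varepsilon(1-M)^2/M\lesssim U^2$, which also suffices. ∎

**Proof of the upper bounds in Theorems 1(1) and 2.** Item 1 of Lemma 5 gives $\sqrt{H_j}\lesssim\sqrt{M_{j+1}}-\sqrt{M_j}$. This telescopes, and a final edge has height at most $2$ by (2). Hence $\sum_j\sqrt{H_j}\lesssim1$ and $S(\xi)\lesssim\xi^{-1/2}$.

For $q\in\{1/2,2/3\}$, integrate over $[M_j,(1+\sqrt{U_j}/C)M_j]$ to obtain
$$\int_{M_j}^{M_{j+1}}\frac{dx}{(x(1-x))^q}\gtrsim\frac{\sqrt{U_j}\,M_j^{1-q}}{(1-M_j)^q}.\tag{7}$$
Let $j\ge2$. For $q=1/2$, the right side is $\gtrsim\varepsilon^{1/2}$ by item 2. For $q=2/3$ and $H_j>0$, it is $\gtrsim\varepsilon^{1/3}$ by item 3. Both integrals over $(0,1)$ are finite, so $N\lesssim\varepsilon^{-1/2}$ and $S(0)\lesssim\varepsilon^{-1/3}$. ∎

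## Appendix B: Detailed Proof of the Sharp Count

Let $V(z)=e^z-1-z$. The next lemma is classical; compare the period monotonicity theorem of Waldvogel (1986). We include a short proof.

**Lemma 9 (Period Bound).** *Every nonconstant solution of $Z''=1-e^Z$ is periodic, with least period at least $2\pi$.*

*Proof.* The energy $\frac12Z'^2+V(Z)$ is conserved, and its positive level sets are closed curves without equilibria. If $V(\bar z-\ell)=V(\bar z+\ell)$ with $\ell>0$, then $e^{\bar z}=\ell/\sinh\ell$. The common value is
$$Q(\ell)=\ell\coth\ell-1+\log(\sinh\ell/\ell).$$
Put $\Lambda(\ell)=\coth\ell-1/\ell=\sum_{k\ge1}2\ell/(\ell^2+k^2\pi^2)$. The series gives $\Lambda'\le1/3$ and $\Lambda\le\ell/3$. Hence $Q'=2\Lambda+\ell\Lambda'\le\ell$. An orbit of half-width $\ell_0$ has period
$$4\int_0^{\ell_0}\frac{d\ell}{\sqrt{2(Q(\ell_0)-Q(\ell))}}\ge4\int_0^{\ell_0}\frac{d\ell}{\sqrt{\ell_0^2-\ell^2}}=2\pi.\qquad∎$$

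**Proof of Lemma 6.** Suppose that the claim fails along a sequence with $\varepsilon\to0$. We pass to subsequences freely and assume $M_j\to\bar a\in(0,1)$. Lemmas 5(1) and 8(i) give $U_j\asymp\varepsilon$, with constants depending on $\beta$. Set
$$r=t_j-1,\quad r'=t_{j+1}-1,\quad\bar\gamma=\frac{\varepsilon(1-\bar a)}{\bar a},\quad\omega=2\sqrt{\bar\gamma},\quad Z_s=\log\frac{4u_s}{\bar\gamma},\quad Y_s=\frac{4p_s}\omega .$$
While $\omega(s-r)$, $Z_s$ and $Y_s$ are bounded, we have $a_s=\bar a+o(1)$ and
$$\Delta Z_s=\omega(Y_s+o(1)),\qquad\Delta Y_s=\omega(1-e^{Z_s}+o(1)).$$
By Lemma 8(i), $Z_r$ is bounded, $Y_r\to0$ and $\Delta Y_r<0$. Gronwall's inequality therefore gives locally uniform convergence, in the time $\omega(s-r)$, to a solution of
$$Z''=1-e^Z,\qquad Z'(0)=0,\qquad Z(0)\ge0.$$
By (3),
$$\log\frac{m_s}{m_r}=\frac{\sqrt{\bar\gamma}}2\Big(\int_0^{\omega(s-r)}e^Z+o(1)\Big).$$
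The limit $Z$ is bounded, so the assumed failure forces $\omega(r'-r)$ to be bounded. Let $T$ be its limit. Lemma 8(ii) gives $T>0$.

The next peak has size $O(\varepsilon)$, so Lemma 8(i) gives $Z'(T)=0$ and $Z(T)\ge0$. Consequently
$$0<T=\int_0^Te^Z\le2\pi-2\zeta.\tag{8}$$

*Case $Z(0)>0$.* Energy conservation gives $Z(T)=Z(0)$. So $T$ is a period, and (8) contradicts Lemma 9.

*Case $Z(0)=0$.* Now $Z\equiv0$, so $4u_s=(1+o(1))\bar\gamma$ on $[r,r']$. Put $f=\varepsilon/\bar a$. In this range,
$$G_u=-4+o(1),\qquad G_p=O(\varepsilon),\qquad G_a\Delta a_s=-(1+o(1))\bar\gamma f.$$
The mean value theorem and (5) yield
$$\Delta v_s=(4+o(1))g_s+O(\varepsilon)v_s,$$
$$\Delta g_s=-(1+o(1))\bar\gamma v_s-(1+o(1))\bar\gamma f+O(\varepsilon)g_s.$$
Thus the complex number $\Psi_s=v_s+f-4ig_s/\omega$ satisfies
$$\Delta\Psi_s=i\omega\Psi_s+o(\omega)(|\Psi_s|+f).$$
Since $v_r>0$, we have $|\Psi_r|\ge f$. Gronwall's inequality gives $\Psi_{r'}=(e^{iT}+o(1))\Psi_r$.

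At both $r$ and $r'$, Lemma 8(i) gives $g<0$ and $0<v\le6|g|\le\frac32\omega|\Psi|$. The limits of $\Psi_r/|\Psi_r|$ and $\Psi_{r'}/|\Psi_r|$ therefore have equal real parts and nonnegative imaginary parts. Both lie on the unit circle, so they coincide. Hence $e^{iT}=1$, contradicting (8). ∎

**Proof of Theorem 1(2) and (3).**

*Upper bound and arcsine law.* Let $\Phi(x)=\frac2\pi\arcsin\sqrt x$, so $\Phi'(x)=1/(\pi\sqrt{x(1-x)})$. For $M_j\in[\beta,1-\beta]$, Lemma 6 gives
$$\Phi(M_{j+1})-\Phi(M_j)\ge(1-o(1))\sqrt\varepsilon.$$
By (7), at most $3+C\Phi(\beta)\varepsilon^{-1/2}$ of the $M_j$ lie outside this interval. Let $\varepsilon\to0$ and then $\beta\to0$. For every fixed $[x,x']\subset[0,1]$, uniformly over runs,
$$\sqrt\varepsilon\,\#\{j:M_j\in[x,x']\}\le\Phi(x')-\Phi(x)+o(1).\tag{9}$$
Taking $[0,1]$ proves the upper bound in item 2.

If $\sqrt\varepsilon N\to1$, apply (9) to $[0,x]$ and $[x,1]$. The empirical distribution function of the $M_j$ then converges to $\Phi$. For fixed $\zeta>0$, Lemma 5(1,2) allows only $O_\zeta(\log(2/\varepsilon))$ peaks with $U_j>\zeta$. For $\zeta\le u_*$, all other peaks have $|a_{t_j}-M_j|\lesssim\zeta$ by Lemma 8(i). This proves item 3.

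*Lower bound.* Fix $\beta\in(0,1/2)$, on which constants may depend. Define
$$z_t=\log(4u_t/\gamma_t),\qquad\mathcal E_t=\tfrac12(\Delta z_t)^2+4\gamma_tV(z_t).$$
Start from $a_0=\beta$, $h_0=2$ and $z_0=\varepsilon^{1/4}$. Then $\Delta z_0=O(\varepsilon)$ and $\mathcal E_0\asymp\varepsilon^{3/2}$.

Suppose that state $t$ lies in $\mathcal B$, $a_t\in[\beta,1-\beta]$ and $\varepsilon^2\le\mathcal E_t\le\varepsilon$. Then $z_t=O(1)$, $u_t\asymp\varepsilon$ and $\varepsilon z_t^2\lesssim\mathcal E_t$. The scale update gives
$$\Delta a_t=\varepsilon(1-a_t)+O(\varepsilon^2),\qquad\Delta\log\gamma_t=O(\varepsilon),\qquad\Delta^2\log\gamma_t=O(\varepsilon^2).$$
Hence $v_t=\Delta z_t+O(\varepsilon)$ and $|p_t|+|v_t|\lesssim\sqrt{\mathcal E_t}$. Also
$$g_t=\gamma_t-4u_t+O(\varepsilon\sqrt{\mathcal E_t}).$$
In particular, state $t+1$ lies in $\mathcal B$, and (5) gives
$$\Delta^2z_t=-4\gamma_tV'(z_t)+O(\varepsilon\sqrt{\mathcal E_t}).\tag{10}$$

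On expanding $\Delta\mathcal E_t$, the two terms $\pm4\gamma_tV'(z_t)\Delta z_t$ cancel, and every other term is $O(\varepsilon\mathcal E_t)$. The scale reaches $1-\beta$ in $O(1/\varepsilon)$ steps. By induction, for small $\varepsilon$, we have $\mathcal E_t\asymp\varepsilon^{3/2}$ and $z_t=O(\varepsilon^{1/4})$ until then.

Put $\omega_t=2\sqrt{\gamma_t}$ and $\Omega_t=\Delta z_t+i\omega_tz_t$. Then $|\Omega_t|\asymp\varepsilon^{3/4}$, and (10) gives
$$\Omega_{t+1}=\big(1+i\omega_t+O(\varepsilon^{1/4}\omega_t)\big)\Omega_t .$$
Since $v_t=\operatorname{Re}\Omega_t+O(\varepsilon)$, each full turn of $\Omega_t$ contains a rising step and a non-rising step. Therefore
$$N\ge\frac{1-o(1)}{2\pi}\sum_t\omega_t-2=\frac{\Phi(1-\beta)-\Phi(\beta)-o(1)}{\sqrt\varepsilon},$$
where the sum runs until $a_t$ reaches $1-\beta$. Let $\beta\to0$. ∎

## Appendix C: Detailed Proof of the Dependence on the Initialization

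Constants here may depend on $\beta$, but not on $K$. We consider only times with $u_t>0$. At those times $a_t<1$, so $\gamma_t>0$.

Up to the first non-rising step, Lemma 7(a,c) gives $a_t\ge\beta/\sqrt2$. After it, Lemma 7(b) gives $m_t\ge\beta/\sqrt2$. Consequently
$$M_j\ge\beta/\sqrt2\ \text{ for }j\ge2,\qquad a_t,m_t\in[\beta/2,2]\ \text{ if state }t\text{ lies in }\mathcal B.\tag{11}$$

Let $W(p)=\int_0^pF(y,0)\,dy$ and $z=\log(4u/\gamma)$. On $\mathcal B$, define
$$E(p,u,\gamma)=W(p)+\gamma(e^z-z+1)\asymp p^2+u+\gamma(1+|z|),$$
and put $E_t=E(p_t,u_t,\gamma_t)$.

If state $0$ lies in $\mathcal B$, then $E_0\gtrsim\delta^2$, and $E_0\asymp\delta^2+\varepsilon$ when $\delta<1$. At a peak with $U_j\le u_*$, Lemma 8(i) gives $E_{t_j-1}\asymp U_j$.

**Lemma 10 (Energy Drift).** *We have $|\gamma\,\partial_\gamma E|\le\frac32E$. If $\varepsilon$ is small and states $t$ and $t+1$ lie in $\mathcal B$, then*
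$$|E(p_{t+1},u_{t+1},\gamma_t)-E_t|\lesssim(u_t+\gamma_t+\varepsilon|p_t|)E_t.$$

*Proof.* The first claim follows from $\gamma\,\partial_\gamma E=\gamma(2-z)$ and $|2-z|\le\frac32(e^z-z+1)$.

For the second, omit the index $t$. The difference equals $W(p+g)-W(p)+4u(e^v-1)-\gamma v$, where
$$g=\gamma-4u+O(\gamma^2+u^2+u|p|+\varepsilon u),\qquad v=W'(p)+O(u).$$
The terms $\pm W'(p)(\gamma-4u)$ cancel. What remains is $O((u+\gamma)^2+up^2+\varepsilon u|p|)$. ∎

**Proof of Theorem 3(1).** Put $b_t=1-a_t$ and
$$J_t=E_t(a_t/b_t)^{3/2}=E_t(\varepsilon/\gamma_t)^{3/2}.$$
We claim that
$$J_r\gtrsim\delta^2\qquad\text{whenever state }r\text{ lies in }\mathcal B.\tag{12}$$
Call $t$ *good* if its state lies in $\mathcal B$ and $J_t\le\vartheta$, where $\vartheta=\vartheta(\beta)$ is small. At a good time, (11) gives $p_t^2+u_t\lesssim\vartheta b_t^{3/2}$ and $\varepsilon\lesssim\vartheta$.

Suppose that $s+1$ is good. By (3),
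$$\frac1{h_s}+h_su_s=\frac{a_{s+1}}{a_sh_{s+1}}=\frac12+O(\sqrt\vartheta)\le0.52 .$$
Thus $1/h_s\le0.52$ and $2\sqrt{u_s}\le0.52$, so $c_s-1/h_s\ge0.44$. It follows that
$$u_{s+1}=\frac{(c_s-1/h_s)^2}{1/h_s+h_su_s}\,h_su_s\ge\frac{h_su_s}3 .$$
Therefore $u_s\le3u_{s+1}\le b_{s+1}/2$ and $p_s=O(\sqrt\vartheta)$. In particular, state $s$ lies in $\mathcal B$.

From $b_{s+1}=(1-\varepsilon)b_s+\varepsilon(1-c_s)$ we obtain $b_{s+1}\le(1-\varepsilon/2)b_s$, and hence $\gamma_{s+1}\le\gamma_s$. Also $|p_s|\le|p_{s+1}|+C(\gamma_s+u_s)\lesssim b_s^{3/4}$.

By the first part of Lemma 10, $E\gamma^{-3/2}$ is nonincreasing in $\gamma$. The second part then gives
$$\log J_s\le\log J_{s+1}+C(u_s+\varepsilon b_s^{3/4}).$$
Suppose that $s+1,\dots,r$ are all good. Geometric decay gives $\sum_{s\le\tau<r}\varepsilon b_\tau^{3/4}\lesssim1$. Equations (3) and (11) give $\sum_{s\le\tau<r}u_\tau\lesssim\log(m_r/m_s)\lesssim1$. Hence $J_s\le C_2J_r$, for a constant $C_2\ge1$.

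If $J_r\le\vartheta/C_2$, backward induction shows that time $0$ is good, and $\delta^2\lesssim J_0\le C_2J_r$. Otherwise (12) follows from $\delta\le1$. This proves the claim.

Next we show that
$$U_j\gtrsim\delta^2(1-M_j)^{3/2}.\tag{13}$$
This is immediate if $U_j>u_*$. Otherwise let $r=t_j-1$. Lemma 8(i) gives $b_r\ge1-M_j-CU_j$. So either $U_j\gtrsim1-M_j$, which implies (13), or $b_r\ge(1-M_j)/2$, in which case (12) implies it.

For $2\le j<N$, Lemma 5(1), (11) and (13) give $M_{j+1}-M_j\gtrsim\delta(1-M_j)^{3/4}$. Thus $(1-M_j)^{1/4}$ decreases by $\gtrsim\delta$ at each edge, and $N\lesssim1/\delta$. ∎

**Proof of Theorem 3(2) and (3).** Take $K$ large, and work on $0\le t\le T=\lfloor\beta/(2\varepsilon)\rfloor$. There $a_t\in[\beta/2,1-\beta/2]$, $\gamma_t\asymp\varepsilon$ and $|\Delta\log\gamma_t|\lesssim\varepsilon$.

While the states remain in $\mathcal B$ and $u_t$ is small, Lemma 10 gives $|\Delta\log E_t|\lesssim\varepsilon+u_t$. These increments have a bounded sum, by (3) and (11). Induction therefore keeps the states in $\mathcal B$ up to time $T$, with
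$$E_t\asymp\delta^2,\qquad|p_t|\lesssim\delta,\qquad u_t\lesssim\delta^2.$$
In particular, $\Delta\log a_t\asymp\varepsilon$. Sum the identity $\log(1+h_t^2u_t)=\Delta\log a_t-\Delta p_t$ over any $k$ consecutive steps in this range:
$$C^{-1}\varepsilon k-C\delta\le\sum u_t\le C\varepsilon k+C\delta.\tag{14}$$

Choose $k=\lceil C_3\delta/\varepsilon\rceil$, with $C_3$ so large that every block of $k$ steps has mean $u_t\asymp\varepsilon$. Suppose that $3k$ consecutive steps are all rising or all non-rising. Monotonicity and the means of the outer blocks force $u_t\asymp\varepsilon$ on the middle block.

On that block $E_t=W(p_t)+O(\varepsilon)$, so $|p_t|\gtrsim\delta$ and $|v_t|\gtrsim\delta$. All these $v_t$ have the same sign. Thus $\log u_t$ changes by $\gtrsim\delta^2/\varepsilon\ge K^2$, which contradicts $u_t\asymp\varepsilon$ for large $K$.

Every $6k$ consecutive steps therefore contain a peak. There are $\gtrsim T/k\asymp1/\delta$ peaks before $T$, which proves item 2.

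For item 3, consider one of these edges with $j\ge2$, starting at time $r$. Since $v_{r-1}\le0<v_r$, equation (5) gives $g_{r-1}>0$. Hence $u_r\le u_{r-1}\lesssim\varepsilon$, whereas $U_j\asymp\delta^2$.

Let $s$ be the last time of the edge with $u_s\le U_j/4$. Applying (14) to the times in $(s,t_j]$ gives $t_j-s\lesssim1/\delta$. By (2),
$$H_j\ge L_{t_j}-L_s\ge\beta(c_s-c_{t_j})-2\varepsilon(t_j-s)\ge\tfrac38\beta U_j-\frac{C\varepsilon}\delta\gtrsim\delta^2,$$
because $\varepsilon\le\delta^3/K^3$. ∎

**The lower bound in Theorem 2.** Take $\beta=1/4$, $a_0=1/2$, $h_0=2$ and $u_0=\delta^2$, where $\delta=K\max(\varepsilon^{1/3},\xi^{1/2})$. Theorem 3(3) gives $S(\xi)\gtrsim1/\delta$. ∎

In these runs, $u_t$ falls to $O(\varepsilon)$ between successive peaks before $T$. They therefore contain $\gtrsim1/\delta$ excursions with disjoint interiors and heights $\gtrsim\delta^2$. Letting $\delta\to0$ shows that the exponent in Theorem 4 is optimal.

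## Appendix D: Detailed Proof Without Whitening

Constants here depend only on $\kappa$. Rescaling all features does not change $\mathcal R$, so assume $\kappa^{-1}\mathbf I\preceq\mathbf\Sigma\preceq\mathbf I$. By (1), $|a_t|\le1$ and
$$\mathbf n_{t+1}=\frac{\mathbf q_t}{\|\mathbf q_t\|},\qquad\mathbf q_t=\mathbf n_t+h_t\mathbf\Sigma\mathbf e_t,$$
$$m_{t+1}\ge\Big(1+\frac{h_t^2u_t}{\kappa^2}\Big)m_t,\qquad h_t=\frac{2a_t}{m_t}\|\mathbf\Sigma^{-1/2}\mathbf n_t\|^2.\tag{15}$$
The number $\sqrt{u_{t+1}}$ is the distance from $\hat{\mathbf n}$ to the line through $\mathbf q_t$. This gives the residual inequality of Cai et al. (2019):
$$\sqrt{u_{t+1}}\le\|\hat{\mathbf n}-c_t\mathbf q_t\|=\|(\mathbf I-h_tc_t\mathbf\Sigma)\mathbf e_t\|.\tag{16}$$

We will show that every excursion $[r,r']$ satisfies
$$m_r\le\kappa,\qquad m_{r'}\ge(1+\sqrt U/C)m_r,\qquad H\lesssim m_{r'}U.\tag{17}$$
These bounds give $\sqrt H\lesssim\sqrt{m_{r'}}-\sqrt{m_r}$. In a finite family, every excursion but the last has $m_{r'}\le\kappa$, and the last has $H\le4$. Theorem 4 follows by summation.

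By the symmetry $(\mathbf w,\alpha)\mapsto(-\mathbf w,-\alpha)$, assume $a_r,c_r>0$. Since $u_{r+1}>u_r$, inequality (16) gives
$$h_r>2,\qquad h_r^2u_r\ge u_{r+1}>U/4.\tag{18}$$
With (15), this proves $m_r\le\kappa$. Fix a small threshold $u_\kappa>0$.

**Case $U>u_\kappa$.** Equations (15) and (18) give the second bound in (17). For $r<s<r'$, the arithmetic–geometric mean inequality gives
$$m_{r'}\ge m_{s+1}\ge2|h_s|\sqrt{u_s}\,m_s/\kappa\gtrsim|a_s|.$$
Also $a_{r+1}\ge c_ra_r\ge a_r/2$. Since $|L_s-1|\le3|a_s|$, we get $H\lesssim m_{r'}\lesssim m_{r'}U$.

**Case $U\le u_\kappa$.** Let $r\le s<r'$. We have
$$|\langle\mathbf q_s,\mathbf e_s\rangle|\ge\frac{|h_s|u_s}\kappa,\qquad\|\mathbf q_s\|\le1+|h_s|\sqrt{u_s},$$
$$|\langle\mathbf n_{s+1},\mathbf e_s\rangle|\le u_s+\sqrt{u_su_{s+1}}\le2\sqrt{Uu_s}.$$
For small $u_\kappa$, these imply $|h_s|\sqrt{u_s}\le4\kappa\sqrt U$. So $\mathbf q_s=\mathbf n_s+O(\sqrt U)$, and $c_s$ cannot change sign. Throughout the excursion, therefore,
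$$\mathbf n_s=\hat{\mathbf n}+O(\sqrt U),\qquad a_\tau\ge(1-U)a_s>0\quad(s\le\tau).\tag{19}$$

At interior times, $u_s>U/4$ gives $h_s\lesssim1$. The same holds at time $r$, because $h_r=h_{r+1}\|\mathbf q_r\|^2a_r/a_{r+1}$. Hence $a_s\lesssim m_{r'}$ for $r\le s<r'$. Using $L_s=(1-a_s)^2+2a_s(1-c_s)$ and (19),
$$L_s-L_r\le2U(a_r+a_s)\lesssim m_{r'}U.$$

It remains to prove the second bound in (17). We may assume $m_{r'}\le(1+\sqrt U)m_r$. Equations (15) and (19) then give $h_\tau\ge(1-C\sqrt U)h_s$ for $r\le s\le\tau<r'$. Thus $h_s\ge1$, and the nondecreasing sequence $\bar h_s=\max_{r\le\tau\le s}h_\tau$ satisfies $\bar h_s=h_s+O(\sqrt U)$.

Let $\mathbf P$ be the orthogonal projection onto $\hat{\mathbf n}^\perp$. Put $\mathbf y_s=\mathbf P\mathbf n_s$, and let $\mathbf A=\mathbf P\mathbf\Sigma\mathbf P$ act on $\hat{\mathbf n}^\perp$. Then $\|\mathbf y_s\|^2=u_s$ and $\mathbf e_s=u_s\hat{\mathbf n}-c_s\mathbf y_s=-\mathbf y_s+O(U)$. It follows that
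$$\mathbf y_{s+1}=(\mathbf I-\bar h_s\mathbf A)\mathbf y_s+O(U).\tag{20}$$

Choose $t\in(r,r')$ with $u_t=U$. Let $\mathbf\Pi$ project onto the eigenspaces of $\mathbf A$ whose eigenvalues satisfy $\bar h_t\lambda\le2$. For $s<t$, the matrix $\mathbf I-\bar h_s\mathbf A$ does not increase norms on this subspace. For $s\ge t$, it does not decrease norms on the complement.

Apply (20) forward from $r$ on the first subspace, and backward from $r'$ on the second:
$$\|\mathbf\Pi\mathbf y_t\|\le\tfrac12\sqrt U+C(t-r)U,\qquad\|(\mathbf I-\mathbf\Pi)\mathbf y_t\|\le\tfrac12\sqrt U+C(r'-t)U.$$
Therefore $\sqrt U\le\sqrt{U/2}+C(r'-r)U$, so $r'-r\gtrsim U^{-1/2}$. By (15), (18) and $h_s\ge1$, each step of the excursion multiplies $m_s$ by at least $1+U/(4\kappa^2)$. This proves (17). ∎

## References

- Arora, S., Li, Z., Lyu, K. (2019). Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*.
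- Berthier, R. (2026). The multiple timescales of gradient descent on the edge of stability: a perturbative derivation of the central flow. arXiv:2609.01034.
- Cai, Y., Li, Q., Shen, Z. (2019). A quantitative analysis of the effect of batch normalization on gradient descent. *ICML*. arXiv:1810.00122.
- Cohen, J., Kaur, S., Li, Y., Kolter, J. Z., Talwalkar, A. (2021). Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*.
- Damian, A., Nichani, E., Lee, J. D. (2023). Self-stabilization: the implicit bias of gradient descent at the edge of stability. *ICLR*. arXiv:2209.15594.
- Gao, P., Fang, W., Zheng, Y., Zou, D. (2026). A mechanism study of delayed loss spikes in batch-normalized linear models. arXiv:2604.16809.
- Hofmann, T. (2026). The map behind the flow: finite-step gradient descent as a dynamical system. arXiv:2607.04993.
- Li, X., Zhou, Z., Xu, Z.-Q. J. (2026). Weight-norm criticality: a mechanism for loss spikes induced by the normalization and weight decay. arXiv:2607.21005.
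- Lobacheva, E., Kodryan, M., Chirkova, N., Malinin, A., Vetrov, D. (2021). On the periodic behavior of neural network training with batch normalization and weight decay. *NeurIPS*. arXiv:2106.15739.
- Lyu, K., Li, Z., Arora, S. (2022). Understanding the generalization benefit of normalization layers: sharpness reduction. *NeurIPS*. arXiv:2206.07085.
- Waldvogel, J. (1986). The period in the Lotka–Volterra system is monotonic. *J. Math. Anal. Appl.* 114, 178–184.
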